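# When Latents Cover Behaviors: Sharp Leverage Bounds for Task Priors in Zero-Shot Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Zero-shot reinforcement learning trains a policy for each latent drawn from a prior, usually uniform on a sphere. These policies can miss much of what the environment allows, and leverage-based curricula have been proposed as a remedy. We ask how much of the mismatch survives when every policy is optimal for its latent and the designer knows the environment. The designer may choose any linear reparametrization of the $d$ features and any curriculum that selects among $\kappa$ candidates. For uniform latents, the worst-case leverage of a policy is $\Theta(d+d^2/\log(\kappa d))$, against $d$ for a D-optimal design. Closing this gap takes exponentially many candidates. For latents with $2d$ independent Cauchy coordinates, it is $\Theta(d)$ with no curriculum. Both rates follow from one formula, tight up to universal constants whenever the latent coordinates are i.i.d. Gaussian scale mixtures. For any symmetric coordinate law with a density, the loss relative to optimal design diverges with $d$ exactly when that law obeys the central limit theorem.

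## 1 Introduction

Successor features let an agent prepare for rewards it has not yet seen (Barreto et al., 2017; Touati & Ollivier, 2021; Bagatella et al., 2025). The agent draws a latent vector, reads it as a linear reward on its features, and learns to maximize that reward. The latent distribution therefore decides which behaviors are practiced.

Two recent papers question the usual uniform distribution. Bendib et al. (2026) show that return differences under uniform tasks shrink with the dimension, and they extract tasks from data instead. Anonymous (2026) measures coverage by the second-moment matrix of policy embeddings and introduces D-LEVER, which resamples a pool of latents according to leverage. Both analyses take the feature coordinates as given. Yet a linear change of features preserves the set of tasks while changing what "uniform" means. Poor coverage might therefore be an artifact of poor coordinates. This leads to our question:

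*In the best feature coordinates and with the best curriculum, which latent priors cover behaviors as well as an optimal design?*

We measure coverage by the largest leverage of any policy in the environment. This quantity is at least $d$, with equality exactly for D-optimal designs (Kiefer & Wolfowitz, 1960). We determine its minimax value and show that it depends on the prior only through one tail probability.

The closest mathematical work concerns linear bandits and convex geometry. Volumetric spanners attain leverage $O(d)$ with $O(d)$ individually chosen points (Hazan & Karnin, 2016; Bhaskara et al., 2023). For maximizers of random linear objectives, Lévy et al. (2026) prove that the second moment is nonsingular under full support, and give quantitative results for the cube and the ball. Wei (2026) treats general sets by mixing in a separate exploration design. Our hard instance adapts the spiked ball behind the $\sqrt{d/\log d}$ barrier for approximating diameters (Brieden et al., 2001). There the spike is hidden from the algorithm, whereas here the designer knows every spike. We know of no earlier matching bounds for our question, even for the sphere.

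We make three contributions. *First*, we prove a lower bound that holds for all linear reparametrizations and all curricula of a given budget. *Second*, we match it in every environment, using a fixed-point choice of features and a curriculum that inspects only the latent. *Third*, we compute the rates for standard priors and identify the central limit theorem as the condition under which the loss diverges.

Section 2 defines the problem, Section 3 states the characterization, and Section 4 gives the construction. Section 5 treats examples. Longer proofs are in Appendix A.

## 2 Setup and Preliminaries

We consider a discounted MDP with discount $\gamma\in(0,1)$ and bounded features $\phi(s,a)\in\mathbb R^d$, where $d\ge2$.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\preceq$ for the positive semidefinite order. The symbol $\asymp$ means equality up to constant factors.

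### 2.1 Policy embeddings

A policy $\pi$ has embedding $\mu_\pi:=\mathbb E_\pi\sum_{t\ge0}\gamma^t\phi(s_t,a_t)$. Its return under the reward $w^\top\phi$ is $J(\pi;w)=w^\top\mu_\pi$.

**Assumption 1** (Nondegenerate features). *The set $\mathcal K$ of all policy embeddings is compact and spans $\mathbb R^d$.*

Let $\mu^*(w)$ be a measurable maximizer of $w^\top x$ over $x\in\mathcal K$. The support function of $\mathcal K$ is differentiable almost everywhere, so the maximizer is unique for almost every $w$. By compactness, $\mu^*$ is continuous at each such $w$.

### 2.2 Latent priors and linear reparametrizations

Latents lie in $\mathbb R^m$, where $d\le m\le2d$.

**Assumption 2** (Product prior). *Under the prior $p$, the coordinates $z_1,\dots,z_m$ are i.i.d., symmetric, and have a density.*

We call $p$ a *Gaussian scale mixture* if $z_j=s_jg_j$, with i.i.d. scales $s_j>0$ independent of the i.i.d. standard normals $g_j$. Gaussian, Laplace, Student and Cauchy laws all have this form (Andrews & Mallows, 1974).

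A *reparametrization* is a matrix $A\in\mathbb R^{d\times m}$ of rank $d$. It replaces $\phi$ by $A^\top\phi$, which spans the same rewards. For $m>d$ the new features are linearly redundant. The policy $\pi_z$ is optimal for the reward $z^\top A^\top\phi$, so in the original coordinates

$$\mu_z:=\mu_{\pi_z}=\mu^*(Az).$$

Only the direction of $z$ matters. In particular, the Gaussian prior represents uniform sampling on the sphere.

### 2.3 Curricula with a bounded budget

For $\kappa\ge1$, let $\mathcal Q_\kappa$ be the set of distributions $q$ with $dq/dp\le\kappa$.

**Proposition 1** (Candidate pools). *A latent selected by any rule from $n$ independent draws of $p$ has its law in $\mathcal Q_n$.*

*Proof.* The selected latent lies in a set $E$ only if some candidate does. This has probability at most $n\,p(E)$. □

Since $\mathcal Q_n$ is convex, it also contains time averages of such rules. It therefore includes D-LEVER with pool size $n$, whatever its other hyperparameters.

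### 2.4 Worst-case leverage

Let $G(A,q):=\mathbb E_{z\sim q}[\mu_z\mu_z^\top]$. This is the coverage matrix of Anonymous (2026), evaluated under the curriculum. We omit their ridge, which would credit directions that no trained policy reaches.

**Definition 1** (Leverage and D-efficiency). *With $\nu$ ranging over probability measures on $\mathcal K$, set*

$$\Lambda(A,q):=\max_{x\in\mathcal K}x^\top G(A,q)^{-1}x,\qquad \mathrm{Eff}(A,q):=\left(\frac{\det G(A,q)}{\max_\nu\det\mathbb E_\nu[xx^\top]}\right)^{1/d},$$

*where $\Lambda=\infty$ if $G$ is singular. Their minimax values are*

$$\Lambda^\star:=\sup_{\text{MDP},\,\phi}\ \inf_{A,\;q\in\mathcal Q_\kappa}\Lambda(A,q),\qquad \mathrm{Eff}^\star:=\inf_{\text{MDP},\,\phi}\ \sup_{A,\;q\in\mathcal Q_\kappa}\mathrm{Eff}(A,q).$$

Always $\mathrm{Eff}\le1$. Also $\Lambda\ge d$, because $\mathbb E_q[\mu_z^\top G^{-1}\mu_z]=d$.

**Proposition 2** (Leverage in terms of returns). *If $G\succ0$, then*

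$$\Lambda(A,q)=\max_{w\ne0}\frac{\max_\pi J(\pi;w)^2}{\mathbb E_{z\sim q}J(\pi_z;w)^2}.$$

*Proof.* Use $x^\top G^{-1}x=\max_{w\ne0}(w^\top x)^2/(w^\top Gw)$ and exchange the maxima. □

Anonymous (2026) uses $\sqrt{w^\top Gw}$ as a benchmark for the value covered along $w$. By Proposition 2, $\sqrt\Lambda$ is the largest factor by which an attainable return can exceed that benchmark.

## 3 From Latent Tails to Behavioral Coverage

Coverage is governed by how often one coordinate carries a sizable share of the latent's squared length.

**Definition 2** (Spike index). *Let $b>0$ solve $m\,\mathbb E\min\{z_1^2/b^2,1\}=1$. The spike index of $(p,\kappa)$ is*

$$\rho:=\max\{u\in(0,1]:\ \kappa m\Pr(z_1^2>ub^2)\ge u\}.$$

Here $b$ is the typical size of $\|z\|$. Informally, a curriculum can arrange that, with probability about $\rho$, some coordinate holds a share $\rho$ of $\|z\|^2$.

**Theorem 1** (Sharp coverage rate). *Let $p$ be a Gaussian scale mixture and let $\kappa\ge1$. If $m=2d$, then*

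$$\frac{d}{1600\,\rho}\ \le\ \Lambda^\star\ \le\ \frac{3200\,d}{\rho}.$$

*For every $d\le m\le2d$, the lower bound on $\Lambda^\star$ still holds, and*

$$\frac{\rho}{4400}\ \le\ \mathrm{Eff}^\star\ \le\ 3200\,\rho\log(e/\rho).$$

*The hard instances are finite MDPs with $O(d)$ state-action pairs. The upper bound on $\Lambda^\star$ and the lower bound on $\mathrm{Eff}^\star$ hold for every prior satisfying Assumption 2.*

The proof is in Appendix A.2. The hard MDP offers specialist policies with embeddings $\pm e_i$, together with generalists whose embeddings roughly fill a ball of radius $r\asymp\sqrt\rho$. Specialist $i$ can be optimal for $w$ only if $|w_i|\ge r\|w\|$. A reparametrization can favor any one specialist, so the difficulty is to show that it cannot favor most of them together.

Call $p$ *$(u,\varepsilon)$-diffuse* if, for every reparametrization $A$, there are $\omega_1,\dots,\omega_d\ge0$ such that

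$$\sum_i\omega_i\le96\,ud,\qquad \Pr\big(\exists i:\ (Az)_i^2>\omega_i\|Az\|^2\big)\le\varepsilon. \tag{1}$$

**Proposition 3** (Linear maps cannot create many spikes). *Suppose $\rho\le e^{-4}$.*

*(a) Every Gaussian scale mixture is $(\rho,\,15\rho/\kappa)$-diffuse.*

*(b) Every prior satisfying Assumption 2 is $(\rho^{1/3},\,6\rho^{1/3})$-diffuse.*

No bound on the condition number of $A$ is needed. In the proof (Appendix A.3), the $\omega_i$ are multiples of the ridge leverage scores of the rows of $A$ (Alaoui & Mahoney, 2015). Part (b) extends the qualitative conclusion beyond scale mixtures.

**Corollary 1** (Central limit criterion). *Fix $\kappa$ and a symmetric coordinate law with a density, and let $m=2d\to\infty$. The following are equivalent:*

1. *$\Lambda^\star/d\to\infty$.*
2. *$\mathrm{Eff}^\star\to0$.*
3. *The coordinate law is in the domain of attraction of the normal law.*

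The proof is in Appendix A.6. In particular, every such law with finite variance suffers an unbounded loss.

## 4 Task-Aligned Coverage via Linear Reparametrization

### 4.1 A curriculum that inspects only the latent

Let $E_*$ be the event that exactly one coordinate satisfies $z_j^2>\rho b^2$. Define

$$q^\star:=\beta\,p(\cdot\mid E_*)+(1-\beta)\,p(\cdot\mid E_*^c),\qquad\beta:=\max\{p(E_*),\,\rho/4\}. \tag{2}$$

Appendix A.1 shows that $q^\star\in\mathcal Q_\kappa$ and that, for integer $\kappa$, a pool of $\kappa$ candidates realizes it. For $\kappa=1$ it equals $p$.

### 4.2 A fixed point for the features

**Theorem 2** (Emulating an arbitrary design). *Under Assumptions 1 and 2, let $v_1,\dots,v_m\in\mathcal K$ span $\mathbb R^d$. There is a reparametrization $A$ such that*

$$G(A,q^\star)\ \succeq\ \frac{\rho}{1600}\cdot\frac1m\sum_{j=1}^mv_jv_j^\top.$$

The proof (Appendix A.4) has two steps. Write $V=[v_1,\dots,v_m]$, choose coordinates with $VV^\top=I$, and consider $A=PV$ with $P\succ0$.

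The first step shows that embeddings are large on average in the norm defined by $P$. If ordinary latents already earn large returns, this follows from Cauchy–Schwarz. Otherwise a spike dominates the remaining coordinates, and the spiked latents produce large embeddings.

The second step turns this average bound into a bound in every direction. We take $P$ to solve $P=\exp(-\theta\,G(PV,q^\star))$ for a large $\theta$, so that $P$ concentrates on the least covered directions.

The curriculum $q^\star$ does not depend on the environment. Once the features are chosen well, scoring candidates by their behavior can therefore improve the minimax leverage in Theorem 1 by at most a constant factor.

### 4.3 A convex program for Gaussian and Cauchy latents

The fixed point is an existence result. For the two main priors, convex minimization suffices. Let $\zeta:=z/\|z\|$, $\alpha:=\mathbb E\|\zeta\|_\infty$ and $N(w):=\max_{x\in\mathcal K}|w^\top x|$.

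**Proposition 4** (Convex construction). *Let $V$ have columns in $\mathcal K$ and satisfy $VV^\top=I$. The strictly convex function*

$$F(P):=\mathbb E\,N(PV\zeta)-\frac{\alpha}{2m}\operatorname{tr}P-\log\det P$$

*has a minimizer over $P\succ0$. At the minimizer, $G(PV,p)\succeq\frac{\alpha^2}{8m}I$.*

The proof is in Appendix A.5. A stochastic gradient of $F$ requires solving the two tasks $\pm PV\zeta$. With $m=2d$ and the points of Lemma 1 below, the proposition gives $\Lambda\le16d/\alpha^2$. This is the optimal order at $\kappa=1$ for both Gaussian and Cauchy latents.

## 5 Study of Standard Priors

### 5.1 Heavier tails: smaller candidate pools

Table 1 evaluates Theorem 1. The calculations are in Appendix A.6.

**Table 1: Minimax leverage for $m=2d$.** Constants in the Student rows depend on the degrees of freedom $\nu$.

| Coordinate law | Order of $\Lambda^\star$ | Budget $\kappa$ needed for $\Lambda^\star=O(d)$ |
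|---|---|---|
| Gaussian | $d+d^2/\log(\kappa d)$ | $e^{\Theta(d)}$ |
| Laplace | $d+d^2/\log^2(\kappa d)$ | $e^{\Theta(\sqrt d)}$ |
| Student, $\nu>2$ | $d+(d^\nu/\kappa)^{2/(\nu+2)}$ | $\Theta(d^{\nu/2-1})$ |
| Student, $\nu=2$ | $d+d\sqrt{(\log d)/\kappa}$ | $\Theta(\log d)$ |
| Student, $\nu<2$ (including Cauchy) | $d$ | $1$ |

Independence of the coordinates matters. A rotationally invariant heavy-tailed prior has a uniform direction and belongs in the first row.

### 5.2 Uniform latents: limits of reweighting

**Corollary 2** (The sphere). *Let latents be uniform on $\mathbb S^{d-1}$, and let $A$ range over invertible $d\times d$ matrices.*

*(a) The minimax leverage is $\Theta(d+d^2/\log(\kappa d))$.*

*(b) For each $n\ge2$ there is an MDP in which, for every $A$, some set of at least $d/2$ orthonormal tasks has the following property. Each task has optimal value $1$, yet with probability at least $1-1/n$ the policies of $n$ independent latents all earn at most $C\sqrt{\log(nd)/d}$ on each of them. Here $C$ is universal.*

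Thus a polynomial pool of uniform latents improves the minimax leverage by at most a constant factor. This is a worst-case statement, and it is compatible with the gains reported for D-LEVER on particular environments.

## 6 Concluding Remarks

The gap between uniform latents and behavioral coverage persists in the best feature coordinates. Its size is set by the tails of the latent coordinates, and independent Cauchy coordinates on $2d$ suitably chosen features reduce it to a constant factor.

Two questions remain open. The bounds on D-efficiency differ by a factor $\log(e/\rho)$, although those on leverage match. We also do not know whether Cauchy latents attain leverage $O(d)$ with $m=d$, where we prove only constant D-efficiency.

The results describe scaling with dimension, and the constants are not optimized. The constructions use knowledge of the environment, and we claim no running-time bound. We do not model how a network generalizes to untrained latents. Task distributions built from data, as in Bendib et al. (2026), fall outside the lower bound.

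## AI Use Statement

This manuscript, including its proofs, was produced by a language model. The proofs have not been machine-checked, and no experiments were run.

## A Technical Details

### A.1 Basic properties of the spike index and the curriculum

Except in Appendix A.6, we rescale $z$ so that $b=1$. Put $\tau:=\sqrt\rho$ and $t:=\Pr(|z_1|>\tau)$. If $\rho<1$, continuity of the tail gives $mt=\rho/\kappa$. If $\rho=1$, then $mt\le m\,\mathbb E\min\{z_1^2,1\}=1$. Moreover, $\min\{z_1^2,1\}\le\rho+\mathbf 1\{|z_1|>\tau\}$. Hence

$$\rho/\kappa\le mt\le1,\qquad m\rho\ge1-mt. \tag{3}$$

Let $E_0:=\{\|z\|_\infty\le\tau\}$, and let $E_j$ be the event that only coordinate $j$ exceeds $\tau$ in absolute value. Then $E_*$ is the disjoint union of $E_1,\dots,E_m$. By (3) and $m\ge2$,

$$p(E_0)=(1-t)^m\ge\frac14,\qquad p(E_*)=mt(1-t)^{m-1}\ge\frac{\rho}{e\kappa}.$$

The density $dq^\star/dp$ is therefore at most $\kappa$ on $E_*$ and lies in $[3/4,1]$ elsewhere. Thus $q^\star\in\mathcal Q_\kappa$, and

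$$q^\star(E_0)\ge\frac16,\qquad q^\star(E_j)\ge\frac{\rho}{4m}\quad(1\le j\le m). \tag{4}$$

The law $q^\star$ is symmetric. It agrees with $p$ conditionally on each of $E_0,\dots,E_m$.

For integer $\kappa$, draw $\kappa$ candidates and select the first one in $E_*$, or the first candidate if there is none. The resulting law has the form (2) with weight

$$1-(1-p(E_*))^\kappa\ \ge\ \max\{p(E_*),\,1-e^{-\rho/e}\}\ \ge\ \beta.$$

Mixing this rule with plain sampling from $p$ gives $q^\star$.

### A.2 Proof of Theorem 1

We deduce the theorem from Theorem 2 and Proposition 3 through two lemmas. The first is known (Nikolov, 2015; Madan et al., 2019; Bhaskara et al., 2023), and we include its proof for completeness.

**Lemma 1** (Maximum-volume points). *Let $v_1,\dots,v_m\in\mathcal K$ maximize $\det M$, where $M:=\sum_jv_jv_j^\top$. Then, for all $x\in\mathcal K$ and all probability measures $\nu$ on $\mathcal K$,*

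$$x^\top M^{-1}x\le\frac{d}{m-d+1},\qquad\det(M/m)\ge e^{-d}\det\mathbb E_\nu[xx^\top].$$

*Proof.* Let $\ell:=x^\top M^{-1}x$. Replacing $v_j$ by $x$ multiplies the determinant by

$$(1+\ell)(1-v_j^\top M^{-1}v_j)+(x^\top M^{-1}v_j)^2\le1.$$

Summing over $j$ gives $(1+\ell)(m-d)+\ell\le m$, which is the first claim. For i.i.d. $x_j\sim\nu$, the Cauchy–Binet formula gives

$$\det M\ge\mathbb E\det\sum_{j=1}^m x_jx_j^\top=\frac{m!}{(m-d)!}\det\mathbb E_\nu[xx^\top].$$

Finally, $m!/((m-d)!\,m^d)\ge d!/d^d\ge e^{-d}$. □

**Lemma 2** (Specialists and generalists). *Let $p$ be $(u,\varepsilon)$-diffuse with $0<u\le1$. Then*

$$\Lambda^\star\ge\frac{d}{2(768u+\kappa\varepsilon)},\qquad\mathrm{Eff}^\star\le4\big(768\,u\log(e/u)+\kappa\varepsilon\big).$$

*Proof.* By Figiel et al. (1977), there are $n\le C_0d$ vectors $f_1,\dots,f_n\in\mathbb R^d$, with $C_0$ universal, such that

$$\|w\|\le\frac1n\sum_l|f_l^\top w|\le2\|w\|\quad\text{for all }w.$$

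For $0<r\le1/2$, define an MDP $\mathcal M_r$ as follows. Termination means entering an absorbing state with zero features.

- At the initial state, $2d$ actions emit the features $\pm e_i$ and terminate.
- One further action emits zero and moves to a uniformly random state $l\in\{1,\dots,n\}$.
- At state $l$, two actions emit $\pm rf_l/\gamma$ and terminate.

Its embedding set is

$$\mathcal K=\operatorname{conv}\big(\{\pm e_1,\dots,\pm e_d\}\cup Z\big),\qquad Z:=\frac rn\sum_l[-f_l,f_l].$$

The set $Z$ contains the ball of radius $r$ and lies in the ball of radius $2r$. In particular, $\mathcal K$ lies in the unit ball.

Let $L\in\{1,\log(e/u)\}$, $r^2:=192uL$ and $s:=4r^2+\kappa\varepsilon$. If $s\ge1$, the corresponding claim follows from $\Lambda\ge d$ or $\mathrm{Eff}\le1$. Assume $s<1$, so that $r<1/2$.

Fix $A$ and $q\in\mathcal Q_\kappa$. Take the $\omega_i$ from (1) and set $S:=\{i:\omega_i<r^2\}$. Then $\vartheta:=|S^c|/d\le1/(2L)$.

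Outside an event of $q$-probability at most $\kappa\varepsilon$, the vector $w=Az$ satisfies $|w_i|<r\|w\|$ for all $i\in S$. Some point of $Z$ then strictly beats every $\pm e_i$ with $i\in S$. Hence $\mu_z$ is a convex combination of points of $Z$ and the other specialists, and $\sum_{i\in S}(\mu_z)_i^2\le4r^2$. Since $\|\mu_z\|\le1$ always,

$$\sum_{i\in S}G_{ii}\le s,\qquad\sum_{i\notin S}G_{ii}\le1. \tag{5}$$

For $L=1$, some $i\in S$ has $G_{ii}\le2s/d$. If $G$ is invertible, then $\Lambda\ge(G^{-1})_{ii}\ge1/G_{ii}\ge d/(2s)$. Otherwise $\Lambda=\infty$.

For $L=\log(e/u)$, note that the uniform design on $e_1,\dots,e_d$ has determinant $d^{-d}$. Hadamard's inequality, the AM–GM inequality and (5) give

$$\mathrm{Eff}\le\Big(\frac{s}{1-\vartheta}\Big)^{1-\vartheta}\vartheta^{-\vartheta}\le2s^{1-\vartheta}\le2s\,u^{-1/(2L)}\le2\sqrt e\,s\le4s.\qquad\square$$

*Proof of Theorem 1.* Apply Theorem 2 to the points of Lemma 1 to get $G\succeq\rho M/(1600m)$. This gives $\mathrm{Eff}\ge\rho/(1600e)\ge\rho/4400$. For $m=2d$ we have $x^\top M^{-1}x\le1$ on $\mathcal K$, so $\Lambda\le3200d/\rho$.

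The other two bounds are trivial when $\rho>e^{-4}$. Otherwise, Proposition 3(a) lets us apply Lemma 2 with $u=\rho$ and $\kappa\varepsilon=15\rho$. This gives $\Lambda^\star\ge d/(1566\rho)$ and $\mathrm{Eff}^\star\le3132\,\rho\log(e/\rho)$. □

### A.3 Proof of Proposition 3

We first reduce the claim to two estimates that do not involve $A$.

**Lemma 3** (Ridge decomposition). *Let $u\ge1/(2m)$, and suppose that:*

*(i) for any unit vectors $a_1,\dots,a_d\in\mathbb R^m$, we have $\Pr(\max_i(a_i^\top z)^2>u)\le\varepsilon_1$;*

*(ii) for any $0\preceq Q\preceq I$ with integer trace $k\ge10um$, we have $\Pr(z^\top Qz\le u)\le\varepsilon_2$.*

*Then $p$ is $(u,\varepsilon_1+\varepsilon_2)$-diffuse.*

*Proof.* Let $k:=\lceil10um\rceil\le12um\le24ud$. If $k\ge d$, take $\omega_i=1$. Otherwise choose $\lambda>0$ so that the matrices

$$R:=AA^\top(AA^\top+\lambda I)^{-1},\qquad Q:=A^\top(AA^\top+\lambda I)^{-1}A$$

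have common trace $k$. Both lie between $0$ and $I$.

Write $w=Az=Rw+Dz$, where $D:=(I-R)A$. The first part satisfies

$$(Rw)_i^2\le(R^2)_{ii}\|w\|^2\le R_{ii}\|w\|^2.$$

For the second part, $DD^\top=\lambda R(I-R)\preceq\lambda R$, so row $i$ of $D$ has squared norm at most $\lambda R_{ii}$. Apply (i) to the normalized rows of $D$, and (ii) to $Q$. With probability at least $1-\varepsilon_1-\varepsilon_2$, for all $i$,

$$(Dz)_i^2\le\lambda uR_{ii}\le\lambda(z^\top Qz)R_{ii}\le R_{ii}\|w\|^2.$$

The last step uses $\lambda Q\preceq A^\top A$. On this event $w_i^2\le4R_{ii}\|w\|^2$. The numbers $\omega_i:=4R_{ii}$ sum to $4k\le96ud$. □

Now assume $\rho\le e^{-4}$ and put $\epsilon:=mt=\rho/\kappa$. By (3), $\rho\ge1/(2m)$, so Lemma 3 is available for any $u\ge\rho$.

*Proof of Proposition 3(a).* We verify (i) and (ii) with $u=\rho$. Conditioning on the scales and using convexity is a standard device for Gaussian mixtures (Eskenazis et al., 2018). For any $y>0$, independence gives

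$$m\Pr(s_1^2>\rho/y)\,\Pr(g_1^2>y)\le\epsilon. \tag{6}$$

*Condition (i).* Since $\Pr(g_1^2>3)>1/13$, the event $H:=\{\max_js_j^2\le\rho/3\}$ fails with probability at most $13\epsilon$.

The function $f(v):=\Pr(vg_1^2>\rho)$ has derivative proportional to $v^{-3/2}e^{-\rho/(2v)}$, so it is convex on $(0,\rho/3]$. Given the scales, $a^\top z$ is centered normal with variance $\sum_ja_j^2s_j^2$. For a unit vector $a$, Jensen's inequality gives

$$\Pr\big((a^\top z)^2>\rho,\ H\big)=\mathbb E\Big[\mathbf 1_H\,f\Big(\sum_ja_j^2s_j^2\Big)\Big]\le\sum_ja_j^2\,\mathbb Ef(s_j^2)=\frac\epsilon m.$$

A union bound over $d\le m$ vectors yields $\varepsilon_1=14\epsilon$.

*Condition (ii).* Let $y:=\log(1/\epsilon)\ge4$ and $\theta:=y/\rho$. The standard Gaussian tail lower bound gives, for $y\ge4$,

$$\Pr(g_1^2>y)\ge\sqrt{\frac2\pi}\,\frac{\sqrt y}{1+y}\,e^{-y/2}\ge2e^{-y}.$$

Hence (6) implies $\Pr(\theta s_1^2>1)\le1/(2m)$. Since $\mathbb E\min\{z_1^2,1\}=1/m$, it follows that $\mathbb E[s_1^2\mathbf 1\{\theta s_1^2\le1\}]\ge1/(2m)$. Using $(1+2x)^{-1/2}\le1-2x/5$ on $[0,1]$, we obtain

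$$\mathbb E(1+2\theta s_1^2)^{-1/2}\le1-\frac{\theta}{5m}\le e^{-\theta/(5m)}. \tag{7}$$

First let $Q=UU^\top$, where $U$ has $k$ orthonormal columns. Put $\Delta:=\operatorname{diag}(1+2\theta s_j^2)$, and let $U_T$ be the submatrix of $U$ with rows in $T$. Gaussian integration and Cauchy–Binet give

$$\mathbb E\big[e^{-\theta z^\top Qz}\mid s\big]=\det(U^\top\Delta U)^{-1/2}=\Big(\sum_{|T|=k}\det(U_T)^2\prod_{j\in T}\Delta_{jj}\Big)^{-1/2}.$$

The weights $\det(U_T)^2$ sum to one. Convexity of $x^{-1/2}$, independence of the scales and (7) then give

$$\mathbb Ee^{-\theta z^\top Qz}\le e^{-\theta k/(5m)}.$$

The left side is convex in $Q$. Every $0\preceq Q\preceq I$ of integer trace $k$ is a convex combination of rank-$k$ orthogonal projections, so the bound holds for all such $Q$. For $k\ge10\rho m$, Markov's inequality gives

$$\Pr(z^\top Qz\le\rho)\le e^{\theta\rho-2\theta\rho}=\epsilon.$$

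Thus $\varepsilon_1+\varepsilon_2=15\epsilon$. □

*Proof of Proposition 3(b).* Let $u:=\rho^{1/3}$ and $\bar z_j:=z_j\mathbf 1\{|z_j|\le\tau\}$. Then

$$\Pr(\bar z\ne z)\le\rho,\qquad\frac{1-\rho}{m}\le\mathbb E\bar z_1^2\le\frac1m,\qquad\mathbb E\bar z_1^4\le\frac\rho m.$$

By symmetry, $\mathbb E(a^\top\bar z)^4\le3\,\mathbb E\bar z_1^4$ for every unit vector $a$. So (i) holds with $\varepsilon_1=\rho+3\rho/u^2$.

For (ii), the variable $\bar z^\top Q\bar z$ has mean at least $0.9k/m$. Its variance is at most $2\operatorname{tr}(Q^2)\,\mathbb E\bar z_1^4\le2k\rho/m$. Since $u\le0.1k/m$, Chebyshev's inequality gives (ii) with $\varepsilon_2=\rho+\rho/u$. The total is at most $6\rho/u^2=6u$. □

### A.4 Proof of Theorem 2

**Lemma 4** (Optimal embeddings are large on average). *Let $\mathcal K'\subset\mathbb R^d$ be compact and let $u_1,\dots,u_m\in\mathcal K'$. Put $w(z):=\sum_jz_ju_j$, and let $y(z)$ be a measurable maximizer of $w(z)^\top x$ over $\mathcal K'$. Then*

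$$\mathbb E_{q^\star}\|y(z)\|^2\ge\frac{\rho}{1536\,m}\sum_j\|u_j\|^2.$$

*Proof.* By scaling, assume $\sum_j\|u_j\|^2=m$. Let $N(w):=\max_{x\in\mathcal K'}|w^\top x|$, which is a seminorm. Choose $\tilde y(z)\in\{y(z),-y(-z)\}$ with $w^\top\tilde y=N(w)$. Then $|\tilde y^\top w'|\le N(w')$ for all $w'$.

Symmetry of $q^\star$ gives $\mathbb E_{q^\star}\|\tilde y\|^2\le2\,\mathbb E_{q^\star}\|y\|^2$. It therefore suffices to prove $\mathbb E_{q^\star}\|\tilde y\|^2\ge\rho/768$.

Given $E_0$, the coordinates are independent and symmetric, with second moment at most $1/(m(1-t))\le2/m$. Hence $\mathbb E[\|w\|^2\mid E_0]\le2$. Put $W:=\mathbb E[N(w)\mid E_0]$.

*Case 1: $W\ge\tau/8$.* Cauchy–Schwarz gives $\mathbb E[\|\tilde y\|^2\mid E_0]\ge W^2/2\ge\rho/128$. The claim follows from $q^\star(E_0)\ge1/6$.

*Case 2: $W<\tau/8$.* Fix $j$ with $\|u_j\|^2\ge1/2$, and let $w_{-j}:=w-z_ju_j$. The law of $w_{-j}$ is the same given $E_j$ as given $E_0$. Jensen's inequality in $z_j$ therefore gives

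$$\mathbb E[N(w_{-j})\mid E_j]=\mathbb E[N(w_{-j})\mid E_0]\le W.$$

Since $u_j\in\mathcal K'$, we have $N(u_j)\ge\|u_j\|^2$. Thus

$$z_j\,\tilde y^\top u_j=N(w)-\tilde y^\top w_{-j}\ge|z_j|\,\|u_j\|^2-2N(w_{-j}).$$

On $E_j$, divide by $|z_j|>\tau$ and take expectations:

$$\|u_j\|\,\mathbb E\big[\|\tilde y\|\mid E_j\big]\ge\|u_j\|^2-\frac{2W}\tau\ge\frac{\|u_j\|^2}2.$$

Hence $\mathbb E[\|\tilde y\|^2\mid E_j]\ge\|u_j\|^2/4$. The indices with $\|u_j\|^2\ge1/2$ contribute at least $m/2$ to $\sum_j\|u_j\|^2$. By (4),

$$\mathbb E_{q^\star}\|\tilde y\|^2\ge\frac{\rho}{4m}\cdot\frac m8=\frac\rho{32}.\qquad\square$$

The remaining step is a matrix version of the fixed-point argument for market equilibria (Debreu, 1956), with $P$ playing the role of prices.

*Proof of Theorem 2.* The claim is invariant under invertible linear changes of features, so assume $VV^\top=I$. For $P\succ0$, write $G(P):=G(PV,q^\star)$.

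Apply Lemma 4 with $\mathcal K'=P^{1/2}\mathcal K$ and $u_j=P^{1/2}v_j$. Since $w(z)^\top P^{1/2}x=(PVz)^\top x$, we may take $y(z)=P^{1/2}\mu^*(PVz)$. Also $\sum_j\|u_j\|^2=\operatorname{tr}P$. Therefore

$$\operatorname{tr}\big(P\,G(P)\big)\ge\delta\operatorname{tr}P\quad\text{for all }P\succ0,\qquad\delta:=\frac{\rho}{1536\,m}. \tag{8}$$

The vector $PVz$ has a density, and $\mu^*$ is bounded and almost everywhere continuous. By dominated convergence, $G$ is continuous on the positive definite cone.

Let $\theta:=25(\log d)/\delta$. The map $H\mapsto G(e^{-\theta H})$ is continuous and sends the compact convex set

$$\Big\{H:\ 0\preceq H\preceq\max_{x\in\mathcal K}\|x\|^2\,I\Big\}$$

into itself. By Brouwer's theorem it has a fixed point $H$. Put $P:=e^{-\theta H}$, so that $G(P)=H$.

Let $h_1\le\dots\le h_d$ be the eigenvalues of $H$. Set $\Sigma:=\sum_ie^{-\theta h_i}$ and $c_i:=e^{-\theta h_i}/\Sigma$. Then (8) says that $\sum_ic_ih_i\ge\delta$. On the other hand,

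$$\theta\sum_ic_ih_i=-\sum_ic_i\log c_i-\log\Sigma\le\log d+\theta h_1.$$

Hence $h_1\ge24\delta/25=\rho/(1600m)$, which proves the theorem with $A=PV$. □

### A.5 Proof of Proposition 4

The use of determinant stationarity follows Lewis (1979). Let $j^*$ index the largest $|\zeta_j|$. By exchangeability, $j^*$ is uniform and independent of $\|\zeta\|_\infty$. Averaging over the signs of the other coordinates and using Jensen's inequality,

$$\mathbb E\,N(PV\zeta)\ge\frac\alpha m\sum_jN(Pv_j)\ge\frac\alpha m\sum_jv_j^\top Pv_j=\frac\alpha m\operatorname{tr}P.$$

Thus $F(P)\ge\frac\alpha{2m}\operatorname{tr}P-\log\det P$, and $F$ attains its minimum at some $P\succ0$.

Almost surely, the Lipschitz function $N$ is differentiable at $PV\zeta$, with gradient $\tilde\mu\in\{\mu_z,-\mu_{-z}\}$. For a unit vector $y$, stationarity in the direction $yy^\top$ gives

$$\mathbb E\big[(y^\top\tilde\mu)(y^\top V\zeta)\big]=\frac\alpha{2m}+y^\top P^{-1}y\ge\frac\alpha{2m}.$$

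We have $\mathbb E(y^\top V\zeta)^2=1/m$ and $\mathbb E(y^\top\tilde\mu)^2\le2y^\top Gy$. Cauchy–Schwarz then yields $y^\top Gy\ge\alpha^2/(8m)$. □

For Gaussian latents, $\alpha=\mathbb E\|z\|_\infty/\mathbb E\|z\|\asymp\sqrt{(\log m)/m}$. For Cauchy latents, $m\Pr(|z_1|>b)$ lies between a positive constant and $1$. So with probability bounded below, exactly one coordinate exceeds $b$ and, by Markov's inequality, the others have joint norm at most $2b$. Hence $\alpha\asymp1$.

### A.6 Proofs of the corollaries and Table 1

*Proof of Corollary 1.* Combine the positive bounds of Theorem 1 with Proposition 3(b) and Lemma 2. They show that each of statements 1 and 2 is equivalent to $\rho\to0$.

A nondegenerate variable $\xi$ is in the domain of attraction of the normal law if and only if

$$\frac{x^2\Pr(|\xi|>x)}{\mathbb E[\xi^2\mathbf 1\{|\xi|\le x\}]}\to0\quad\text{as }x\to\infty$$

(Gnedenko & Kolmogorov, 1954, §35). For $\xi=z_1$, this is equivalent to $\Gamma(x)\to0$, where

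$$\Gamma(x):=\frac{\Pr(|z_1|>x)}{\mathbb E\min\{z_1^2/x^2,1\}}.$$

Write $b_m$ for the scale in Definition 2. It increases to infinity with $m$.

If $\Gamma\to0$, then for each fixed $u\in(0,1]$,

$$m\Pr(z_1^2>ub_m^2)\le\Gamma(\sqrt u\,b_m)/u\to0.$$

Hence $\rho<u$ for large $m$, and so $\rho\to0$.

Conversely, if $\rho\to0$, then eventually $m\Pr(|z_1|>b_m)\le\rho/\kappa$, which tends to zero. For $x\in[b_m,b_{m+2}]$ we have $\Gamma(x)\le(m+2)\Pr(|z_1|>b_m)$. Thus $\Gamma\to0$. □

*Calculations for Table 1.* Definition 2 gives $\rho=\min\{1,x^2/b^2\}$, where $x$ solves

$$\frac{x^2}{\Pr(|z_1|>x)}=\kappa mb^2.$$

Finite variance gives $b^2\asymp m$. Gaussian tails then give $x^2\asymp\log(\kappa m)$, and Laplace tails give $x\asymp\log(\kappa m)$.

Student tails give $x^{\nu+2}\asymp\kappa mb^2$. Here $b^2\asymp m$ for $\nu>2$, $b^2\asymp m\log m$ for $\nu=2$, and $b^\nu\asymp m$ for $\nu<2$. Substituting into $\Lambda^\star\asymp d/\rho$ yields each row.

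*Proof of Corollary 2.* For standard Gaussian $z\in\mathbb R^{2d}$, write $Az=(AA^\top)^{1/2}z'$, where $z':=(AA^\top)^{-1/2}Az$ is standard Gaussian in $\mathbb R^d$. Pushing a curriculum forward to $z'/\|z'\|$ preserves its density bound. Conversely, a spherical scheme lifts to a Gaussian one by padding $A$ with zeros and reweighting according to the direction of the first $d$ coordinates. The two minimax problems therefore coincide, and (a) is the first row of Table 1.

For (b), take $\kappa=15n^2$ and $r^2=192\rho$, so that $r=O(\sqrt{\log(nd)/d})$. If $r>1/2$, the claim is trivial in $\mathcal M_{1/2}$ for a large enough $C$. Otherwise use $\mathcal M_r$ and the set $S$ from the proof of Lemma 2, which has at least $d/2$ elements.

By Proposition 3(a), each latent falls in the exceptional event of (1) with probability at most $15\rho/\kappa\le n^{-2}$. With probability at least $1-1/n$, none of the $n$ latents does. All $n$ policies then earn at most $2r$ on every task $e_i$ with $i\in S$, while each of these tasks has optimal value $1$. □
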